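\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\card}[1]{\left|#1\right|}
\newcommand{\bigoh}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\SG}{\widetilde{G^+}}

\title{Tight Bounds for Maintaining the Agreement Clustering\\ of a Dynamic Complete Signed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering asks for a partition of a complete signed graph that cuts few positive edges and encloses few negative ones. The agreement algorithm of Cohen-Addad et al.\ approximates it within a constant factor. Shakiba showed how to keep the exact output of this algorithm up to date while vertices are added or deleted and signs are flipped. With $n$ vertices and $m$ positive edges, the bound for flipping $\set{u,v}$ is $\bigoh{n+m+(\deg u+\deg v)^2}$.

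Let $s=1+\min\set{\deg u+\deg v,\alpha,\sqrt m}$, where $\alpha$ is an optional bound on the arboricity. For all parameters covered by the original approximation guarantee, we maintain the same clustering deterministically in $\bigoh{s}$ worst-case time per flip and $\bigoh{1+\sqrt m}$ time per query. Under the Strong Exponential Time Hypothesis, the exponent $1/2$ is optimal.

For arbitrary thresholds in $(0,1)$, including Shakiba's choice, we obtain logarithmic query time with $\bigoh{s^2\log^2 n}$ amortized time per flip. This drops to an expected $\bigoh{s\log^2 n}$ if the agreement threshold is drawn once at random. For a fixed threshold, the square is necessary for combinatorial algorithms under the clique hypothesis.

\noindent\textbf{Keywords:} Correlation Clustering, Dynamic Graphs, Signed Graphs, Conditional Lower Bounds
\end{abstract}

\section{Introduction}

Clustering groups objects according to evidence about which of them are alike. In correlation clustering, introduced by Bansal, Blum, and Chawla \cite{BBC04}, the evidence is a sign on each pair of objects, and a partition pays one unit for each sign that it contradicts. Minimizing this cost is NP-hard. The many approximation algorithms for it include the $3$-approximate \textsc{Pivot} algorithm \cite{ACN08} and a recent $1.387$-approximation \cite{GS26}. The \emph{agreement algorithm} of \cite{CLM21} is a deterministic constant-factor approximation. It discards positive edges whose endpoints have dissimilar neighborhoods, then discards edges between two vertices that lost many neighbors, and returns the connected components. It is also the basis of the algorithms for vertex streams in \cite{CLMP22,CLMP24}.

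Two different tasks have been studied on dynamic graphs. The first is to maintain some good clustering. Variants of \textsc{Pivot} give ratios around $3$ in polylogarithmic or constant time per flip \cite{BDH19,DMM24,BCC24}. Adaptive adversaries are handled in \cite{BDP25}, ratio $1.485$ is reached in constant time with constant probability in \cite{CCL26}, and vertex updates are treated in \cite{CLMP24,BDF26}. These algorithms are randomized, and none of them reproduces the output of the agreement algorithm.

The second task, posed by Shakiba \cite{Sha22}, is to maintain exactly that output, so that the clustering depends only on the current graph. The main theorem of \cite{Sha22} handles a vertex without positive edges in constant time. For a flip of $\set{u,v}$, it gives time
\begin{equation}\label{eq:old}
\bigoh{n+m+(\deg u+\deg v)^2}
\end{equation}
and working memory $\bigoh{(\deg u+\deg v)^2}$. Here $n$ counts the vertices, while $m$ and $\deg$ refer to the positive edges. The sequel \cite{Sha23} maintains an index from which the clustering for any threshold is extracted in $\bigoh{n+m}$ time. We know of no earlier sublinear bound, and no lower bound, for this task. The present paper gives both.

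\subsection{Our Contribution}

The agreement algorithm has two thresholds (Section~\ref{sec:pre}). Two neighbors agree if their neighborhoods differ by less than a $\beta$ fraction, and a vertex is heavy if it agrees with at least a $\lambda$ fraction of its neighborhood. We call the parameters \emph{rigid} if
\[
\lambda\ge \tfrac12+2\beta .
\]
All parameters for which \cite{CLM21} proves an approximation guarantee are rigid. The definitions printed in \cite{Sha22} differ from those of \cite{CLM21} and correspond to $\beta=\lambda=\varepsilon$. We treat both settings. Throughout, $\beta$ and $\lambda$ lie in a fixed closed subinterval of $(0,1)$, on which the hidden constants may depend.

The algorithm may be given a number $\alpha$ that bounds the arboricity of the positive graph at all times. If none is given, put $\alpha=\infty$. For a flip of $\set{u,v}$, let
\[
s=1+\min\set{\deg u+\deg v,\ \alpha,\ \sqrt m},
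\]
and let $k$ be the number of vertices other than $u,v$ that become heavy or stop being heavy.

\begin{thm}\label{thm:main}
The exact output of the agreement algorithm can be maintained deterministically in each of the following ways. In each, adding or deleting a vertex without positive edges takes constant time, and a flip uses $\bigoh{s}$ working memory.
\begin{enumerate}
\item For rigid parameters, a flip takes $\bigoh{s}$ worst-case time. The cluster of a vertex $w$ is identified in $\bigoh{1+\min\set{\deg w,\alpha,\sqrt m}}$ time, and in constant time if $w$ is heavy.
\item For rigid parameters, every vertex stores the name of its cluster explicitly, and a flip takes $\bigoh{s(1+k)}$ worst-case time.
\item For all parameters, including $\beta=\lambda=\varepsilon$, a flip takes $\bigoh{s(1+k)\log^2n}$ amortized time. Whether two vertices share a cluster is decided in $\bigoh{\log n}$ time.
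\end{enumerate}
We always have $k=\bigoh{s}$. If $\beta$ is drawn once, independently of the graph and the operations, uniformly from an interval of length $\xi$, then every flip has $\mathbb{E}[k]\le 6/\xi$. This holds even if $\lambda$ depends on $\beta$.
\end{thm}

The next theorem shows that these exponents cannot be lowered, under two standard hypotheses stated in Section~\ref{sec:lower}. In its hard instances, $m=\Theta(n^2)$ and $s=\Theta(n)=\Theta(\sqrt m)$.

\begin{thm}\label{thm:lower}
Fix $\beta,\lambda\in(0,1)$ and $\delta>0$. Consider algorithms with polynomial preprocessing time that support flips in amortized time $t_u$ and same-cluster queries in amortized time $t_q$.
\begin{enumerate}
\item Under the Orthogonal Vectors hypothesis, no algorithm has $t_u+t_q=\bigoh{n^{1-\delta}}$.
\item Under the combinatorial clique hypothesis, no combinatorial algorithm has both $t_u=\bigoh{n^{2-\delta}}$ and $t_q=\bigoh{n^{1-\delta}}$.
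\item Under the same hypothesis, if $\lambda\le\beta$, no combinatorial algorithm has $t_u+t_q=\bigoh{n^{2-\delta}}$.
\end{enumerate}
\end{thm}

These results compare with \eqref{eq:old} as follows.
\begin{itemize}
\item The term $n+m$ is removed for all parameters, at the price of amortization and a factor $\log^2 n$ when they are not rigid. On graphs of bounded arboricity, such as planar graphs, a flip takes constant time for rigid parameters and $\bigoh{\log^2n}$ amortized time otherwise.
\item The dependence on the degrees falls from quadratic to linear and is capped at $\sqrt m$. This holds in the worst case in part~1, and on average over the threshold in parts~2 and~3. The working memory improves in the same way in all three parts.
\item Theorem~\ref{thm:lower} explains the qualifications. For combinatorial algorithms and a worst-case threshold, the square cannot be avoided with explicit names, nor when $\beta=\lambda$.
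\end{itemize}
Since the clustering is unchanged, so is its approximation ratio. Part~1 of Theorem~\ref{thm:lower} shows that the constant update time known for the first task cannot be expected for the second.

Several of our tools are borrowed. Counting common neighbors with a split by degree is familiar from dynamic triangle counting \cite{ES09,KNN20}, and such counts are kept on edges in structural clustering \cite{WQZ17}. Refreshing stale degree information in round-robin order is used in dynamic edge orientation \cite{KKPS14}. The observation that a flip affects heaviness only next to its endpoints is from \cite{Sha22}. Our Lemma~\ref{lem:rigid} is a variant of Lemma~3.3 of \cite{CLM21}. The reductions absorb polynomial preprocessing time in the manner of \cite{AV14,JX22}.

\section{Preliminaries}\label{sec:pre}

For a complete signed graph $G=(V,E^+,E^-)$, let $G^+=(V,E^+)$ and $m=\card{E^+}$. From now on, ``edge'' and ``adjacent'' refer to $G^+$. Fix $\sigma\in\set{0,1}$. The set $N(x)$ consists of the vertices adjacent to $x$, together with $x$ itself if $\sigma=1$. Write
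\[
d(x)=\card{N(x)}=\deg x+\sigma,\qquad \Delta(x,y)=\card{N(x)\mathbin{\triangle}N(y)}.
\]
All our results hold for both values of $\sigma$.

\begin{defn}[Agreement \cite{CLM21}]
Vertices $x$ and $y$ \emph{agree} if $y\in N(x)$ and $\Delta(x,y)<\beta\max\set{d(x),d(y)}$. The set of vertices that agree with $x$ is $A(x)$. It contains $x$ exactly when $\sigma=1$.
\end{defn}

\begin{defn}[Heaviness \cite{CLM21,Sha22}]
A vertex $x$ is \emph{heavy} if $d(x)>0$ and $\card{A(x)}\ge\lambda d(x)$, and \emph{light} otherwise. The set of heavy vertices in $\set{x}\cup A(x)$ is $H(x)$.
\end{defn}

The \emph{sparsified graph} $\SG$ keeps the edges whose endpoints agree and are not both light. The agreement algorithm outputs the connected components of $\SG$, which we call \emph{clusters}. Thus $H(w)$ lies in the cluster of $w$, and that cluster is $\set{w}$ if $H(w)$ is empty. If $x$ is heavy, all of $A(x)$ lies in the cluster of $x$.

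The setting of \cite{Sha22} is $\sigma=0$ and $\beta=\lambda=\varepsilon$. In \cite{CLM21}, $\sigma=1$ and the parameter called $\lambda$ is our $1-\lambda$. Their Theorem~3.9 gives a constant approximation ratio when $8\beta+(1-\lambda)\le 1/4$, and this condition implies rigidity.

Put
\[
\rho=\frac1{1-\beta},\qquad \tau=\frac{2\alpha+1}{\lambda(1-\beta)} .
\]

\begin{lem}\label{lem:basic}
If $x$ and $y$ agree, then $\max\set{d(x),d(y)}<\rho\min\set{d(x),d(y)}$. If $x$ is heavy, then $d(x)\le\tau$.
\end{lem}

We work on a word RAM in which comparing a fraction with a threshold takes constant time. The number $n$ is a known bound on the number of vertices present at any time, and names of deleted vertices are reused. The input is stored in adjacency lists and in a table that returns the sign of a pair, and the record of an edge, in constant time. The storage of the input is not counted. Search trees can replace the table at the cost of a factor $\bigoh{\log n}$. With adjacency lists alone, Theorem~\ref{thm:main} holds with $s=1+\deg u+\deg v$, because each batch of adjacency tests below can be done by marking one neighborhood of size $\bigoh{s}$ in an array.

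\section{Proposed Method}\label{sec:method}

\paragraph{The Online Setting.} We use the operations of \cite{Sha22}. Starting from $G_0$, the graph $G_t$ arises from $G_{t-1}$ by $\textsc{FlipSign}(\set{u,v})$, $\textsc{AddVertex}(v)$ or $\textsc{DeleteVertex}(v)$. The last two apply to a vertex without positive edges. A subscript $t$ refers to $G_t$. Measuring $s$ before or after a flip changes it by at most a constant factor.

\paragraph{Notation in Algorithms.} Each edge is \emph{marked} or \emph{unmarked}. A marked edge $\set{x,y}$ is \emph{counted} if it stores the exact value of $\card{N(x)\cap N(y)}$, and \emph{pending} otherwise. Agreement along a counted edge is tested in constant time, since
\[
\Delta(x,y)=d(x)+d(y)-2\card{N(x)\cap N(y)}.
\]
For a vertex $x$, let $p(x)$ be its number of pending edges, and let $r(x)$ be $\sigma$ plus its number of marked edges. Let $A'(x)$ consist of the vertices that agree with $x$ along a counted edge, together with $x$ if $\sigma=1$. All these sets are doubly linked lists with stored sizes and with pointers from the edge records.

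\paragraph{High-level Description of the Algorithm.} There are three phases.
\begin{enumerate}
\item \emph{Initialization} counts the common neighbors of every edge and clusters $G_0$.
\item \emph{Graph maintenance} keeps enough edges counted to certify all heavy vertices. Only edges between vertices of comparable degree are marked. A marked edge may stay pending while both endpoints have too few marked edges to be heavy.
\item \emph{Cluster maintenance} updates the components. For rigid parameters, one heavy vertex per cluster is enough to recognize the others, so $\SG$ is never searched.
\end{enumerate}

\paragraph{Time and Space Complexity.} Scanning the smaller neighborhood of each edge initializes the counters in time $\bigoh{n+\sum_{\set{x,y}\in E^+}\min\set{d(x),d(y)}}$. This is $\bigoh{n+ma}$, where $a$ is the arboricity of $G_0^+$ \cite{CN85}. The remaining records are built in linear time, and the structure occupies $\bigoh{n+m}$ words. Part~3 of Theorem~\ref{thm:main} adds $\bigoh{(n+m)\log^2n}$ initialization time and $\bigoh{n\log n+m}$ words.

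\paragraph{Analysis.} Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:graph}--\ref{thm:vertex} with Lemmas~\ref{lem:local} and~\ref{lem:average}. All proofs are in the Appendix.

\subsection{Edge Sign Flip}

\subsubsection{Maintenance Algorithm for $G^+$}

For an edge $e=\set{x,y}$, define
\[
\varphi(e)=\frac{\max\set{d(x),d(y)}}{\min\set{d(x),d(y),\tau}} .
\]
By Lemma~\ref{lem:basic}, every edge of $\SG$ has $\varphi(e)<\rho$. To \emph{inspect} $e$ means to mark it if $\varphi(e)\le4\rho$ and to unmark it otherwise. A newly marked edge is pending, an edge that stays marked keeps its state, and an unmarked edge has no counter.

Each vertex keeps its edges in a queue. At initialization, every edge is inspected and every marked edge is counted. Algorithm~\ref{alg:graph} preserves the following condition at every vertex $x$:
\begin{equation}\label{eq:inv}
p(x)=0\qquad\text{or}\qquad p(x)+r(x)<\lambda d(x).
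\end{equation}
This condition makes the pending edges of $x$ disappear gradually as $x$ comes closer to being heavy. It can fail only when $d(x)=\bigoh{r(x)}$, and then we can afford to scan $N(x)$.

\begin{algorithm}[ht]
\caption{$\textsc{UpdateGraph}(\set{u,v})$}\label{alg:graph}
\begin{algorithmic}[1]
\State Flip the sign. Append a new edge, unmarked, to both queues, or remove a vanished edge from all lists.
\State For each counted edge $\set{u,w}$ with $v\in N(w)$, add $1$ to its counter if $\set{u,v}$ became positive, and subtract $1$ otherwise. Do the same with $u$ and $v$ exchanged.
\State Inspect $\set{u,v}$ if it is positive. For each of $u,v$ with a nonempty queue, repeat four times: inspect the first edge of the queue and move it to the back.
\State For $x=u,v$ and for each endpoint $x$ of a newly marked edge: while \eqref{eq:inv} fails at $x$, make one pending edge of $x$ counted by scanning $N(x)$.
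\State Update the lists $A'$ for the counted edges at $u$ and $v$, and for all edges that gained or lost a counter.
\State For $x=u,v$ and for each $x$ whose list $A'(x)$ changed, declare $x$ heavy if $d(x)>0$ and $\card{A'(x)}\ge\lambda d(x)$, and light otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:marks}
Initially, and from the end of Line~3 until the next flip, every edge with $\varphi(e)\le\rho$ is marked and every marked edge has $\varphi(e)\le16\rho$. At these times, every vertex $x$ satisfies
\[
r(x)=\bigoh{1+\min\set{\deg x,\alpha,\sqrt m}}.
\]
\end{lem}

\begin{thm}\label{thm:graph}
Algorithm~\ref{alg:graph} takes $\bigoh{s}$ worst-case time and working memory, and identifies the heavy vertices correctly. Every heavy vertex $x$ has $A'(x)=A(x)$ and $d(x)\le r(x)/\lambda$. For every vertex $w$, the set $H(w)$ and the edges of $\SG$ at $w$ can be listed in $\bigoh{1+r(w)}$ time.
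\end{thm}

The same counters provide the query of the index in \cite{Sha23}, for thresholds bounded away from $0$ and $1$.

\begin{coro}\label{cor:index}
With $\bigoh{s}$ worst-case time per flip, the clustering for any thresholds $\beta'\le\beta$ and $\lambda'\ge\lambda$ given at query time can be output in $\bigoh{n+m}$ time.
\end{coro}

\subsubsection{Changes of Heaviness}

Let the operation at time $t$ flip $\set{u,v}$. Let $K$ be the set of vertices other than $u,v$ whose heaviness changes, so that $k=\card K$, and let $K^*=K\cup\set{u,v}$. Line~6 finds $K$.

\begin{lem}\label{lem:local}
A vertex that stops being heavy lies in $H_{t-1}(u)\cup H_{t-1}(v)$, and one that becomes heavy lies in $H_t(u)\cup H_t(v)$. Hence $k=\bigoh{s}$. Every edge that enters or leaves $\SG$ has an endpoint in $K^*$, and each vertex of $K^*$ has $\bigoh{s}$ edges in $\SG$ before and after the flip.
\end{lem}

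For a given flip, $k$ can be large only for a small set of thresholds.

\begin{lem}\label{lem:average}
Fix $G_{t-1}$ and the flipped pair. Let $\gamma(\beta)$ be the number of edges other than $\set{u,v}$ whose agreement at threshold $\beta$ is changed by the flip. Then $k\le\gamma(\beta)$ for every $\lambda$, and $\int_0^1\gamma(\beta)\,d\beta\le6$.
\end{lem}

In particular, $\mathbb{E}[k]\le6/\xi$ if $\beta$ is uniform in an interval of length $\xi$. Markov's inequality gives a version without randomness. For every fixed initial graph and sequence of operations and every $\zeta>0$, we have $\sum_t s_tk_t\le(6/\zeta)\sum_t s_t$ for all $\beta$ outside a set of measure at most $\zeta$.

\subsection{Maintaining Clusters in Edge Sign Flip}

\subsubsection{Rigid Parameters}

One flip can change $\Theta(s^2)$ edges of $\SG$, so an algorithm with time $\bigoh{s}$ cannot visit them all. We use the Jaccard distance $J(x,y)=\Delta(x,y)/\card{N(x)\cup N(y)}$ instead. It satisfies the triangle inequality \cite{LW71}.

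\begin{lem}\label{lem:rigid}
For rigid parameters and heavy vertices $x,y$, the following are equivalent: (i) $x$ and $y$ share a cluster; (ii) $A(x)\cap A(y)\neq\emptyset$; (iii) $J(x,y)<2\beta$.
\end{lem}

The \emph{core} of a cluster is its set of heavy vertices. Each nonempty core has a record with a list of its members, and each member points to the record. One member $\ell$ is the \emph{leader}. The vertices of $A(\ell)$, and no others, carry a \emph{tag} pointing to this record, which also lists them. Since $A(\ell)$ lies in the cluster of $\ell$, a vertex has at most one tag.

The name of the cluster of $w$ is the record of any vertex in $H(w)$, or $w$ itself if $H(w)$ is empty. Algorithm~\ref{alg:flip} maintains the records.

\begin{algorithm}[ht]
\caption{$\textsc{FlipSign}(\set{u,v})$ for rigid parameters}\label{alg:flip}
\begin{algorithmic}[1]
\State Find the at most two records of the clusters of $u$ and $v$, and call them \emph{dirty}. Then run Algorithm~\ref{alg:graph}.
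\State Remove the formerly heavy vertices of $K^*$ from their records, and erase the tags of the dirty records.
\State Discard each empty dirty record. In each other dirty record, choose a leader $\ell$ and tag $A_t(\ell)$.
\State For $z=u,v$: if $H_t(z)$ contains a leader, give $z$ the tag of that leader's record.
\For{$z=u,v$}
\If{some $x\in H_t(z)$ belongs to no record}
\State If $A_t(x)$ contains a tag, take its record. Otherwise create one with leader $x$ and tag $A_t(x)$.
\State Add to this record all vertices of $H_t(z)$ that belong to no record.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:rigid}
For rigid parameters, Algorithm~\ref{alg:flip} maintains the cores and tags in $\bigoh{s}$ worst-case time. The name of the cluster of $w$ is found in $\bigoh{1+r(w)}$ time, and in constant time if $w$ is heavy. With $\bigoh{s(1+k)}$ worst-case time per flip, all names can be stored explicitly. Both versions use $\bigoh{s}$ working memory.
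\end{thm}

\subsubsection{Arbitrary Parameters}

Without rigidity, we pass the changes of $\SG$ to the deterministic connectivity structure of Holm, de~Lichtenberg, and Thorup \cite{HLT01}. Starting from an empty graph on $n$ vertices, it inserts and deletes edges in $\bigoh{\log^2n}$ amortized time and answers connectivity queries in $\bigoh{\log n}$ time. It uses $\bigoh{n\log n+m}$ words.

\begin{thm}\label{thm:general}
For all parameters, the adjacency lists of $\SG$ can be maintained in $\bigoh{s(1+k)}$ worst-case time and $\bigoh{s}$ working memory per flip. The clustering can be maintained in $\bigoh{s(1+k)\log^2n}$ amortized time per flip, with same-cluster queries in $\bigoh{\log n}$ time.
\end{thm}

If a worst-case bound and explicit names are required for all parameters, Corollary~\ref{cor:index} gives $\bigoh{n+m}$ per flip. This is \eqref{eq:old} without its quadratic term.

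\subsection{Adding and Removing Vertices}

A vertex without positive edges lies in no other neighborhood, so it can be handled on its own. As in \cite{Sha22}, a vertex with positive edges is added or removed with one further flip per edge.

\begin{thm}\label{thm:vertex}
In all the structures above, \textsc{AddVertex} and \textsc{DeleteVertex} take constant time and memory.
\end{thm}

\subsection{Lower Bounds}\label{sec:lower}

The \emph{Orthogonal Vectors hypothesis} concerns two lists of $M$ vectors in $\set{0,1}^\Lambda$ with $\Lambda=\lceil\log^2M\rceil$. It says that for no $\delta>0$ can one decide in time $\bigoh{M^{2-\delta}}$ whether a vector of the first list is orthogonal to a vector of the second. It follows from the Strong Exponential Time Hypothesis \cite{Wil05}.

The \emph{combinatorial clique hypothesis} says that for no $h\ge3$ and $\delta>0$ does a combinatorial algorithm detect an $h$-clique in a $\nu$-vertex graph in time $\bigoh{\nu^{h-\delta}}$; see \cite{JX22}. As usual, ``combinatorial'' is an informal term that excludes fast matrix multiplication. The reductions themselves apply to any algorithm.

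All three parts of Theorem~\ref{thm:lower} follow from one construction. It places many vertices one agreement short of being heavy, and a few flips at a single vertex select which of them become heavy.

\begin{lem}\label{lem:gadget}
Fix $\beta,\lambda\in(0,1)$. Given $S_1,\dots,S_\nu\subseteq[\nu]$ and a $q$-element set $Q\subseteq[\nu]$, one can build in $\bigoh{\nu^2}$ time a graph with $\Theta(\nu)$ vertices and $\Theta(\nu^2)$ edges, containing vertices $c,b_0,w_1,\dots,w_\nu$, such that:
\begin{enumerate}
\item[(a)] $c$ and $b_0$ share a cluster if and only if $Q\subseteq S_i$ for some $i$;
\item[(b)] $c$ and $w_j$ share a cluster if and only if $Q\cup\set{j}\subseteq S_i$ for some $i$.
\end{enumerate}
If $\lambda\le\beta$, there is a second graph with the same bounds, containing vertices $c,y$, such that:
\begin{enumerate}
\item[(c)] $c$ and $y$ share a cluster if and only if $j\in S_i$ and $Q\subseteq S_i\cap S_j$ for some $i,j$.
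\end{enumerate}
In both graphs, replacing $Q$ by another $q$-element set takes at most $4q$ flips.
\end{lem}

\section{Conclusion and Future Research Directions}

For rigid parameters, the exact agreement clustering can be maintained in $\bigoh{1+\sqrt m}$ worst-case time per operation, and this exponent is optimal under the Orthogonal Vectors hypothesis. With fast queries and arbitrary parameters, the amortized cost of a flip is at most $s^2$ for every threshold and at most $s$ on average over the threshold, up to logarithmic factors.

Three questions remain. First, our quadratic lower bounds leave room for algorithms that use fast matrix multiplication. Second, we do not know whether $\bigoh{1+\sqrt m}$ time per operation is possible for a fixed threshold when $\beta<\lambda<\frac12+2\beta$. Third, it would be useful to replace the promised bound $\alpha$ by the current arboricity.

\appendix
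\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
If $x$ and $y$ agree, then
\[
\min\set{d(x),d(y)}\ge\card{N(x)\cap N(y)}\ge\max\set{d(x),d(y)}-\Delta(x,y)>(1-\beta)\max\set{d(x),d(y)}.
\]
This proves the first claim. If $x$ is heavy, it also gives
\[
\sum_{y\in N(x)}\card{N(x)\cap N(y)}\ge\lambda(1-\beta)d(x)^2 .
\]
The left side equals $\sigma d(x)$ plus twice the number of edges inside $N(x)$. It is therefore at most $(2\alpha+1)d(x)$, and $d(x)\le\tau$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:marks}]
Fix $e=\set{x,y}$. Consider the last time at which $e$ was placed at the back of the queue of $x$, counting initialization, and let $d_0$ be the value of $d(x)$ then. The edge was inspected during that operation, and fewer than $d_0$ edges were ahead of it. Each later flip at $x$ moved four of these edges behind $e$, and no edge ever moved ahead of $e$. So there have been fewer than $d_0/4$ such flips, and $d(x)$ has stayed between $3d_0/4$ and $5d_0/4$.

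It follows that $d(x)$ has changed by a factor less than $2$ since the last inspection of $e$. The same is true of $d(y)$, so $\varphi(e)$ has changed by a factor less than $4$. The inspection compared $\varphi(e)$ with $4\rho$, which proves both claims about marks.

Suppose that $x$ has $j\ge1$ marked edges. Then $j\le\deg x\le16\rho\tau$. The other endpoint $y$ of each marked edge has
\[
2\deg y\ge d(y)\ge\frac{d(x)}{16\rho}\ge\frac{j}{16\rho}.
\]
Summing over these $j$ endpoints gives $4m\ge j^2/(16\rho)$. Since $r(x)=j+\sigma$ and $\tau=\bigoh{1+\alpha}$, the bound on $r(x)$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
\emph{Invariants.} A flip changes only $N(u)$ and $N(v)$. For $w\notin\set{u,v}$, the set $N(u)\cap N(w)$ gains or loses $v$ if $v\in N(w)$, and is unchanged otherwise. Hence Line~2 keeps all counters exact. Agreement changes only on edges at $u$ or $v$, so Line~5 keeps the lists $A'$ correct. At a vertex not treated in Line~4, $d$ is unchanged and neither $p$ nor $r$ grows, so \eqref{eq:inv} persists. Counting a pending edge only lowers values of $p$. Thus \eqref{eq:inv} holds everywhere after Line~4.

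\emph{Correctness.} We always have $A'(x)\subseteq A(x)$. Let $x$ be heavy. By Lemmas~\ref{lem:basic} and~\ref{lem:marks}, every edge from $x$ to $A(x)\setminus\set{x}$ is marked. Hence $r(x)\ge\card{A(x)}\ge\lambda d(x)$. Condition \eqref{eq:inv} now forces $p(x)=0$, so $A'(x)=A(x)$. The test in Line~6 therefore accepts exactly the heavy vertices. Its outcome cannot have changed at the vertices that Line~6 skips. Moreover, every edge of $\SG$ is counted. So $H(w)$ and the edges of $\SG$ at $w$ are found by scanning $A'(w)$, which has at most $r(w)$ elements.

\emph{Time.} Line~3 inspects at most nine edges, all at $u$ or $v$. So Line~4 treats a constant number of vertices $x$. Each has $d(x)\le4\rho\max\set{d(u),d(v)}$, and hence $r(x)=\bigoh{s}$ by Lemma~\ref{lem:marks}.

Since \eqref{eq:inv} held before the flip, $p(x)$ and $r(x)$ have each grown by at most $9$ from values that satisfied it, and $d(x)$ has fallen by at most $1$. Every iteration lowers $p(x)$ by one, so there are at most $19$ iterations at $x$. An iteration occurs only if $\lambda d(x)\le p(x)+r(x)\le2r(x)$. Its scan therefore takes $\bigoh{s}$ time.

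The other lines spend constant time on each marked edge at $u$ or $v$ and on a constant number of further edges. By Lemma~\ref{lem:marks}, the total time is $\bigoh{s}$. This also bounds the working memory.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:index}]
A vertex $x$ that is heavy for $(\beta',\lambda')$ is heavy for $(\beta,\lambda)$. The vertices that agree with it at threshold $\beta'$ lie in $A(x)=A'(x)$, so the corresponding edges are counted. Run the agreement algorithm for $(\beta',\lambda')$ with the true degrees, treating every uncounted edge as a disagreement. This takes linear time and finds the correct heavy vertices and sparsified graph.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The first claim is clear for $u$ and $v$. For any other vertex $x$, the set $N(x)$ is unchanged, and $A(x)$ can gain or lose only $u$ and $v$. To become heavy, $x$ must gain one of them, and to stop being heavy, it must lose one. This proves the first claim. It gives $k=\bigoh{s}$, because $\card{H(z)}\le1+r(z)$ for every vertex $z$.

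An edge with no endpoint in $K^*$ keeps both its agreement and the heaviness of its endpoints. The edges of $\SG$ at $u$ and $v$ are marked, so there are $\bigoh{s}$ of them. Finally, let $x\in K$. At one of the times $t-1$ and $t$, it is heavy and agrees with some $z\in\set{u,v}$. At that time $d(x)\le\min\set{\rho d(z),r(x)/\lambda}=\bigoh{s}$, and $d(x)$ is the same at both times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
For each $x\in K$, the agreement of $\set{x,u}$ or $\set{x,v}$ changes. Different vertices $x$ give different edges, so $k\le\gamma(\beta)$.

Let $d_0$ be the value of $d(u)$ in the graph in which $\set{u,v}$ is positive. Consider one of the fewer than $d_0$ other edges $\set{u,w}$. Let $a'=\Delta(u,w)$ and $b'=\max\set{d(u),d(w)}$ in that graph, and let $a,b$ be the same quantities in the graph in which $\set{u,v}$ is negative. Then $\card{a'-a}=1$, $0\le b'-b\le1$, $a\le2b$ and $b'\ge d_0$. Hence
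\[
\card{\frac{a'}{b'}-\frac ab}\le\frac{\card{a'-a}}{b'}+\frac ab\cdot\frac{b'-b}{b'}\le\frac3{d_0}.
\]
The agreement of $\set{u,w}$ changes only if $\beta$ lies between these two ratios. So the edges at $u$ contribute at most $3$ to the integral, and the same holds for $v$. No other edge contributes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Vertices that agree have $J<\beta$. So (ii) implies (iii) by the triangle inequality. It also implies (i), because $x$ and $y$ are heavy.

Next, the weaker bound $J(x,y)<4\beta$ already implies (ii). Rigidity says that $1-4\beta\ge2(1-\lambda)$, and therefore
\begin{align*}
\card{N(x)\cap N(y)}&>(1-4\beta)\card{N(x)\cup N(y)}\ge(1-\lambda)\bigl(d(x)+d(y)\bigr)\\
&\ge\card{N(x)\setminus A(x)}+\card{N(y)\setminus A(y)}.
\end{align*}
Some element of $N(x)\cap N(y)$ thus lies in $A(x)\cap A(y)$. In particular, (iii) implies (ii).

Finally, assume (i). Let $x=x_0,\dots,x_j=y$ be the heavy vertices along a path in $\SG$. No two light vertices are adjacent in $\SG$, so $J(x_i,x_{i+1})<2\beta$. If $J(x,x_i)<2\beta$, then $J(x,x_{i+1})<4\beta$. By the above, the pair $x,x_{i+1}$ then satisfies (ii), and hence $J(x,x_{i+1})<2\beta$. Induction on $i$ gives (iii).
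\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
\emph{Lines 1--4.} Let $F$ be the set of vertices other than $u,v$ that are heavy both before and after the flip. Their neighborhoods are unchanged. By condition (iii) of Lemma~\ref{lem:rigid}, two vertices of $F$ share a cluster after the flip if and only if they did before.

Line~2 removes exactly the formerly heavy vertices outside $F$. By Lemma~\ref{lem:local}, all of them belong to dirty records. After Line~3, the records therefore hold exactly the nonempty intersections of $F$ with the new clusters. Their leaders lie in $F$ and in different new clusters, so the sets $A_t(\ell)$ are disjoint.

Let $\ell$ lead a record that is not dirty. Then $A_{t-1}(\ell)$ contains neither $u$ nor $v$, and so
\[
A_{t-1}(\ell)\subseteq A_t(\ell)\subseteq A_{t-1}(\ell)\cup\set{u,v}.
\]
Its old tags remain valid, and Line~4 adds the missing ones. After Line~4, the following property holds: each record is contained in a new cluster, different records lie in different clusters, and a record with leader $\ell$ tags exactly $A_t(\ell)$.

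\emph{Lines 5--10.} Let $x$ be the vertex chosen in Line~6. The set $A_t(x)$ lies in the cluster of $x$, so any tag on it belongs to the record of that cluster. Conversely, if this cluster has a record with leader $\ell$, then $A_t(x)$ meets $A_t(\ell)$ by Lemma~\ref{lem:rigid}, and a tag is found. Line~7 thus finds the correct record if there is one, and creates it otherwise. All of $H_t(z)$ lies in the same cluster, so the property is preserved. By Lemma~\ref{lem:local}, every heavy vertex of $G_t$ outside $F$ lies in $H_t(u)\cup H_t(v)$. At the end, the records are therefore exactly the nonempty cores.

\emph{Time.} The sets $H(u)$, $H(v)$ and $K^*$ have size $\bigoh{s}$ and are listed in that time. Apart from these, we traverse a constant number of sets $A(x)$ with $x$ heavy. For some $z\in\set{u,v}$, each such $x$ lies in $H_t(z)$ or in the old core of the cluster of $z$. By Lemma~\ref{lem:rigid}, at time $t$ or $t-1$ it is joined to $z$ by a path of at most three agreeing edges. At that time $d(x)\le\rho^3d(z)$, and also $d(x)\le r(x)/\lambda$. Hence $d(x)=\bigoh{s}$. A leader chosen in Line~3 lies in $F$, so its degree is the same at both times. The query times follow from Theorem~\ref{thm:graph}.

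\emph{Explicit names.} Store $\SG$, with each adjacency list split into heavy and light neighbors. The name of the cluster of any vertex can then be computed in constant time. After Algorithm~\ref{alg:flip}, delete the stored edges at $K^*$ and insert the current ones. By Lemma~\ref{lem:local} and Theorem~\ref{thm:graph}, this restores $\SG$ and the splitting in $\bigoh{s(1+k)}$ time.

Recompute the name at each vertex of $K^*$ at the end, and at any other vertex after each change of its list. The last value computed at each such vertex is correct. Every remaining vertex $w$ has $H_{t-1}(w)=H_t(w)\subseteq F$. Vertices of $F$ keep their records, so the name at $w$ is still correct. The only additional temporary storage is the list $K^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Run Algorithm~\ref{alg:graph}, delete the stored edges of $\SG$ at $K^*$, and insert the current ones. By Lemma~\ref{lem:local} and Theorem~\ref{thm:graph}, this restores $\SG$ in $\bigoh{s(1+k)}$ time, with at most that many edge changes. Only $K^*$ needs temporary storage. Apply each change to the structure of \cite{HLT01}, which has one node for each of the $n$ vertex names.
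\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
The vertex has no edges and forms a cluster by itself. No other degree, counter, queue or tag depends on it. If $\sigma=0$, it is light, and we only create or discard its empty lists. If $\sigma=1$, it is heavy, and in the rigid structures we also create or discard the record that it leads. In the connectivity structure, its node is isolated before and after the operation, so nothing changes there.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Let $D=C\nu$ for a large integer constant $C$, and put
\[
L=\lceil\lambda D\rceil,\qquad g=\left\lceil\frac{\beta\lambda(1-\beta)(1-\lambda)}{100}\,D\right\rceil .
\]
The symbols $\approx$, $\lesssim$ and $\gtrsim$ allow an additive error $\bigoh{\nu}$, whose constant depends on $\beta,\lambda$ but not on $C$. We choose $C$ so that all the errors below are smaller than $g/2$.

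\emph{The first graph.} Its vertex set is the disjoint union of $Z$, $B$, $X=\set{x_1,\dots,x_\nu}$, $W=\set{w_1,\dots,w_\nu}$ and $\set{c}$. It has exactly the following edges.
\begin{itemize}
\item $Z$ is a clique of size $\lceil4\rho D\rceil$. It contains disjoint sets $I=\set{z_1,\dots,z_\nu}$, $P$, $R$ and $U$, with $\card P=2\nu$, $\card R=4g$ and $\card U=D-L-\nu-4g$.
\item $B$ is a clique of size $L-1-\sigma$, completely joined to $U$. Fix $B^*\subseteq B$ of size $\nu$ and a vertex $b_0\in B\setminus B^*$. Order $U\cup(B\setminus B^*)$ with $U$ first, and let $T(a)$ be the set of its first $a$ vertices.
\item $x_i$ is adjacent to $c$, to $U\cup R$, and to $z_j$ and $w_j$ for each $j\in S_i$. It is also adjacent to all of $B$ except $\card{S_i}$ vertices of $B^*$, and to $\nu-\card{S_i}$ vertices of $P$.
\item $w_j$ is further adjacent to $R\cup T(a_1)$, where $a_1=\lceil(1-\beta)D\rceil-2g$, and to $z_i$ for each $i\in S_j$. It is adjacent to as many vertices of $P$ as give it exactly $2\nu$ neighbors in $X\cup I\cup P$.
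\item $c$ is further adjacent to $R\cup T(a_0)$ and to $z_j$ for each $j\in Q$, where
\[
a_0=D+\nu-q-4g-3\sigma-\lceil\beta D\rceil+1\approx(1-\beta)D-4g .
\]
\end{itemize}
Both prefixes exist, since $\card{U\cup(B\setminus B^*)}\approx D-4g$.

\emph{The second graph.} If $\lambda\le\beta$, add a vertex $y$ and a clique $B'$ of size $\mu$. Join $B'$ completely to $T(a_1)\cap U$, and join $g$ fixed vertices of $B'$ completely to $W$. Make $y$ adjacent to $B'\cup W\cup R\cup T(a_1)$ and to $z_j$ for each $j\in Q$. Put
\[
e_0=3\nu+1-2\sigma-q-g,\qquad f_0=\sigma+\nu+q+4g+a_1,
\]
and let $\mu$ be the largest integer with $\mu+e_0<\beta(\mu+f_0)$. Then $d(y)=\mu+f_0$. Since $e_0\approx-g$ and $f_0\approx(1-\beta)D+2g$, we obtain
\begin{equation}\label{eq:mu}
\mu\approx\beta d(y)+g,\qquad d(y)\approx D+3\rho g .
\end{equation}
In particular, $\mu>\beta d(y)>g$ and $D<d(y)<2D$.

For fixed $q$, only the edges from $c$ and $y$ to $I$ depend on $Q$. This gives the claim about flips. The size and time bounds are immediate. We now analyze both graphs together, ignoring $y$ and $B'$ in the first.

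\emph{Degrees.} Counting the neighbors of $x_i$ gives
\[
d(x_i)=\sigma+1+\card U+4g+2\card{S_i}+(L-1-\sigma-\card{S_i})+(\nu-\card{S_i})=D.
\]
Up to $\bigoh{\nu}$ vertices, the neighborhoods are as follows, where $b\in B$ and $b'\in B'$:
\begin{center}
\begin{tabular}{|c|l|}
\hline
$x_i$ & $B\cup U\cup R$\\
$b$ & $B\cup U$\\
$w_j$ & $T(a_1)\cup R$, and $g$ vertices of $B'$ in the second graph\\
$c$ & $T(a_0)\cup R$\\
$y$ & $B'\cup T(a_1)\cup R$\\
$b'$ & $B'\cup(T(a_1)\cap U)$\\
\hline
\end{tabular}
\end{center}
Thus $d(b)\approx D-4g$, $d(c)\approx(1-\beta)D$ and $d(w_j)\lesssim(1-\beta)D+3g$ are all less than $D$, and $d(b')<d(y)$. Every vertex outside $Z$ has $d<2D$, and every vertex of $Z$ has $d\ge3\rho D$. By Lemma~\ref{lem:basic}, no vertex of $Z$ agrees with a vertex outside $Z$.

\emph{Pairs far from the threshold.} In the second graph, $\lambda\le\beta$ gives $\card{T(a_1)\setminus U}\lesssim2g$. The neighborhoods above and \eqref{eq:mu} now determine the agreement of the following adjacent pairs.
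\begin{center}
\begin{tabular}{|c|l|c|c|}
\hline
Pair & $\Delta$ & Larger degree & Agree\\ \hline
$x_i,b$ & $\approx4g$ & $D$ & yes\\
$x_i,w_j$ & $\lesssim\beta D-g$ & $D$ & yes\\
$w_j,b$ & $\gtrsim\beta D+2g$ & $<D$ & no\\
$c,b$ & $\approx\beta D+4g$ & $<D$ & no\\
$y,b'$ & $\lesssim6g$ & $d(y)$ & yes\\
$y,b$ & $\ge\mu$ & $d(y)$ & no\\
$w_j,b'$ & $\gtrsim\mu+3g$ & $<d(y)$ & no\\ \hline
\end{tabular}
\end{center}

\emph{Pairs at the threshold.} Pairs inside $Z$, $B$ or $B'$ will not matter. The only other adjacent pairs are $c,x_i$ and $y,w_j$. For the former, we have
\[
d(c)=\sigma+\nu+4g+a_0+q,\qquad \card{N(c)\cap N(x_i)}=2\sigma+4g+a_0+\card{Q\cap S_i}.
\]
By the choice of $a_0$, this gives
\[
\Delta(c,x_i)=\lceil\beta D\rceil-1+2\card{Q\setminus S_i}.
\]
The larger degree is $D$, so $c$ agrees with $x_i$ exactly when $Q\subseteq S_i$. For the latter, we have
\[
d(w_j)=\sigma+1+2\nu+5g+a_1,\qquad \card{N(y)\cap N(w_j)}=2\sigma+5g+a_1+\card{Q\cap S_j},
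\]
and hence
\[
\Delta(y,w_j)=\mu+e_0+2\card{Q\setminus S_j}.
\]
The choice of $\mu$ gives $\mu+e_0<\beta d(y)<\mu+e_0+1$. So $y$ agrees with $w_j$ exactly when $Q\subseteq S_j$.

\emph{Heaviness.} Apart from $c$, the set $A(x_i)$ has $L-1-\sigma-\card{S_i}$ elements in $B$, $\card{S_i}$ elements in $W$, and $\sigma$ elements in $X$. These add up to $L-1$. Since $L=\lceil\lambda d(x_i)\rceil$, the vertex $x_i$ is heavy exactly when it agrees with $c$, that is, when $Q\subseteq S_i$. Each $w_j$ is light, because $A(w_j)\subseteq X\cup\set{w_j,y}$ and $d(w_j)\ge(1-\beta)D$. The vertex $y$ is heavy, because $\card{A(y)}\ge\mu>\beta d(y)\ge\lambda d(y)$.

\emph{Clusters.} Consider the first graph. If $Q\subseteq S_i$, then $x_i$ is heavy and agrees with $c$, with $b_0$, and with every $w_j$ for $j\in S_i$. If no such $i$ exists, then $c$ agrees with no other vertex and is a singleton. If no such $i$ has $j\in S_i$, then $w_j$ is light and agrees only with light vertices, so it is a singleton. This proves (a) and (b).

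Consider the second graph. If $i,j$ are as in (c), then $y,w_j,x_i,c$ is a path in $\SG$. Conversely, let $Y=\set{y}\cup B'\cup\set{w_j:Q\subseteq S_j}$. The only agreeing edges that leave $Y$ have the form $\set{w_j,x_i}$ with $Q\subseteq S_j$ and $j\in S_i$. Such an edge lies in $\SG$ only if $x_i$ is heavy, that is, if $Q\subseteq S_i$. Every path from $y$ to $c$ leaves $Y$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\delta\le1$ and that preprocessing takes $\bigoh{n^\theta}$ time for an integer $\theta\ge2$.

(1) Given an Orthogonal Vectors instance, put $\nu=\lceil M^{1/\theta}\rceil$. For large $M$, we have $\nu\ge\Lambda$. Split the first list into $\bigoh{M/\nu}$ groups of $\nu$ vectors, repeating vectors if necessary. For each group and each $q\in\set{0,\dots,\Lambda}$, build the first graph of Lemma~\ref{lem:gadget}, with $S_i$ the set of zero coordinates of the $i$th vector of the group.

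For each vector of the second list with $q$ ones, change $Q$ to its support and query $c,b_0$. By (a), some query is answered positively exactly when an orthogonal pair exists. The total time is
\[
\bigoh{\frac M\nu\left(\Lambda\nu^\theta+M\Lambda\nu^{1-\delta}\right)}=\bigoh{\Lambda M^{2-\delta/\theta}},
\]
contrary to the hypothesis.

(2) Let $h=\theta+1$ and $q=h-2$. Given a simple graph $\Gamma$ on $[\nu]$, let $S_i$ be the open neighborhood of $i$ in $\Gamma$, and build the first graph of Lemma~\ref{lem:gadget}. Let $Q$ run through the $q$-cliques of $\Gamma$, which takes a constant number of flips for each. For each $Q$ and each $j$ with $Q\subseteq S_j$, query $c,w_j$.

By (b), the answer is positive exactly when some $i$ is adjacent in $\Gamma$ to all of $Q\cup\set{j}$. So a positive answer occurs if and only if $\Gamma$ has an $h$-clique. The total time is
\[
\bigoh{\nu^\theta+\nu^{h-2}(t_u+\nu t_q+\nu)}=\bigoh{\nu^{h-\delta}},
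\]
and the reduction is combinatorial.

(3) Proceed as in (2) with the second graph, making the single query $c,y$ for each $Q$. By (c), the answer is positive exactly when $Q$ extends to an $h$-clique. The total time is $\bigoh{\nu^\theta+\nu^{h-2}(t_u+t_q+1)}=\bigoh{\nu^{h-\delta}}$.
\end{proof}

\end{document}
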